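# Optimal Privacy Auditing in One Run, and the Exact Cost of a Private Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-run audits of the Gaussian mechanism certify less privacy loss than the mechanism has. We determine how much of this gap can be closed, in high dimension and as $\delta\to0$. With $n=\delta^{-c}$ records, $0\le c\le1$, a black-box audit can certify the fraction $(\sqrt c+\sqrt{2-c})/2$ of the true $\epsilon$ and no more. A single run on correlated canaries attains this limit. The converse comes from a new polynomial-time mechanism that is statistically indistinguishable from the Gaussian mechanism and more private. Together, the two constructions give the exact minimax error for privately summing vectors in the unit ball: the optimal variance per coordinate is $(1+\sqrt{c(2-c)})\log(1/\delta)/\epsilon^2$. When $\log n=o(\log(1/\delta))$, we also solve the problem for general privacy curves and for replace-one adjacency. In that regime the optimal variance for $(\epsilon,\delta)$-DP is one half of the Gaussian mechanism's under add/remove adjacency, and one eighth under replacement.

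## 1 Introduction

A privacy audit runs a mechanism on inputs chosen by the auditor and tries to refute a claimed guarantee. Classical audits repeat the mechanism many times (Jagielski et al., 2020; Nasr et al., 2023). Steinke et al. (2023) replaced the repetitions by many randomly included canaries in a single run. Mahloujifar et al. (2024) strengthened this method by testing a whole $f$-DP curve. Both papers find a gap between the certified and the true privacy of the Gaussian mechanism, and the second leaves closing it to future work. Later papers refine the analysis of independent canaries (Xiang et al., 2025; Agrawal et al., 2026) and characterize guessing audits of pure DP (Keinan et al., 2025). These works fix the form of the auditing game. We ask what the best of all games achieves.

This is also a question about algorithms. No audit can refute a hypothesis if some mechanism satisfying it imitates the Gaussian mechanism on every input the auditor can afford. Such a mechanism would have the same accuracy and better privacy. For high-dimensional sums, the Gaussian mechanism is known to be optimal up to a constant factor (Bun et al., 2014; Steinke and Ullman, 2015). Among mechanisms that add data-independent noise, it is asymptotically optimal including the constant (Dong et al., 2021; Wei et al., 2026). These results leave open the constant among all mechanisms.

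We answer both questions. Let $L=\log(1/\delta)\to\infty$, and let datasets have at most $n=\delta^{-c+o(1)}$ records. We find a critical variance with two properties. Below it, one run refutes the privacy claim of every mechanism with that accuracy. Above it, a mechanism satisfying the claim is indistinguishable from the Gaussian mechanism.

- For $(\epsilon,\delta)$-DP under add/remove adjacency, the critical variance is $(1+\sqrt{c(2-c)})L/\epsilon^2$. The Gaussian mechanism needs $2L/\epsilon^2$.
- Under replace-one adjacency with $c=0$, it is $L/\epsilon^2$. The Gaussian mechanism needs $8L/\epsilon^2$.
- For the claim "$(\epsilon(s),\delta^s)$-DP for all $s\in[0,1]$" with $c=0$, it is
$$L\cdot\sup_{s\in[0,1]}\frac1{\epsilon(s)}\int_0^s\frac{dv}{\epsilon(v)}.$$

In particular, $L^4$ canaries certify a $1/\sqrt2$ fraction of the Gaussian mechanism's $\epsilon$. The standard membership game needs $\delta^{-1/2+o(1)}$ canaries or more to do the same (Section 4).

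**Technical overview:** The audit and the mechanism each have two steps.

1. We insert canaries whose direction drifts slowly and at random. An output that follows each new turn is unlikely, and this outweighs the group-privacy cost of the canaries that make the turn. The $\delta$ terms therefore stop accumulating. Only a final run of identical canaries amplifies them.
2. We insert many independent blocks of this kind. For some block, the mechanism's own error points along the last canary and stands in for part of the final run. This produces the dependence on $c$.
3. Gaussian noise violates a record's privacy when it correlates strongly with that record. Our mechanism discounts an output according to the largest correlation of the noise with any record. The discount is phased in using privacy budget that the Gaussian mechanism leaves unspent at smaller correlations. For $c=0$, this squares the probability of a violation.
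4. We let the mechanism ignore records at a price. This controls the privacy loss in the opposite direction, and a transportation inequality shows that it adds negligible probability mass.

Several ingredients have precedents. Repeated records and group privacy appear in Steinke and Ullman (2015) and Jagielski et al. (2020). Random spherical canaries are due to Andrew et al. (2023) and Pillutla et al. (2023). Like Mahloujifar et al. (2024), we obtain a recursion by applying Jensen's inequality to a trade-off function. Limiting a tester by exhibiting two close mechanisms follows Gilbert and McMillan (2018). Step 4 is related to extension and deletion constructions for private algorithms (Borgs et al., 2018; Ghazi et al., 2023). To our knowledge, the drifting canaries and the discount are new.

Section 2 gives the definitions and the game. Section 3 states the main theorem and proves it for $(\epsilon,\delta)$-DP under add/remove adjacency. Section 4 compares it with earlier audits. The remaining proofs are in the appendix.

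## 2 Auditing private sums

**Notation.** A dataset $D$ is a finite multiset of records in the Euclidean unit ball of $\mathbb R^d$, and $S(D)$ is its sum. Mechanisms take values in $\mathbb R^d$. The Gaussian mechanism is $G_\sigma(D)=S(D)+N(0,\sigma^2I_d)$. Unless we specify replace-one adjacency, neighboring datasets differ by adding or removing one record.

**Definition 1** (Dong et al., 2019). Let $\bar f=1-f:[0,1]\to[0,1]$ be concave and nondecreasing, with $\bar f(x)\ge x$. A mechanism $M$ is *$f$-DP* if
$$\Pr[M(D)\in E]\le\bar f\big(\Pr[M(D')\in E]\big)$$
for all neighbors $D,D'$ and all measurable sets $E$.

For datasets $j$ steps apart, the same inequality holds with the iterate $\bar f^{(j)}$, which is again concave and nondecreasing. If $\bar f(x)\le e^\epsilon x+\delta'$, then
$$\bar f^{(j)}(x)\le e^{\epsilon j}(x+j\delta').\tag{1}$$

**Definition 2** (Privacy curves). Let $\epsilon(\cdot):[0,1]\to(0,\infty)$ be nondecreasing. A mechanism is *$(\epsilon(\cdot),\delta)$-DP* if it is $(\epsilon(s),\delta^s)$-DP for every $s\in[0,1]$.

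This is $f$-DP with $\bar f(x)=\min\{1,\inf_s(e^{\epsilon(s)}x+\delta^s)\}$. A constant curve gives ordinary $(\epsilon,\delta)$-DP.

**Definition 3** (Audits). An *audit with budget $n$* runs a mechanism on adaptively chosen datasets whose sizes total at most $n$, and then accepts or rejects. It is *$\alpha$-sound* for a privacy hypothesis if it rejects each mechanism satisfying the hypothesis with probability at most $\alpha$.

The definition places no limit on the number of runs or on computation.

### 2.1 The drifting canary game

> **Algorithm 1: Drifting canaries in one run**
>
> **Input:** a mechanism $M$, positive integers $B,T,K,j$, an integer $0\le m\le jK$, and a radius $r$.
>
> 1. Set $\rho=K/(K+1)$ and $k=jK-m$.
> 2. Build $B$ independent blocks as follows.
>    - Draw uniformly random orthonormal vectors $g_1,\dots,g_T\in\mathbb R^d$.
>    - Set $x_0=0$ and $x_t=\rho x_{t-1}+\sqrt{1-\rho^2}\,g_t$.
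>    - Take $j$ copies of each of $x_1,\dots,x_T$, and $k$ further copies of $x_T$.
> 3. Run $M$ once on the union $D$ of the blocks.
> 4. Reject if $\|M(D)-S(D)\|\le r$.

The canaries are valid records, since $\|x_t\|^2=1-\rho^{2t}$. Summing the identity $(K+1)x_t-Kx_{t-1}=\sqrt{2K+1}\,g_t$ over $t$ shows that block $b$ has sum
$$S_b=A\sum_{t=1}^Tg_t-m\,x_T,\qquad A=j\sqrt{2K+1}.\tag{2}$$

The audit checks only that the answer is accurate. We will show that on this dataset, accuracy rules out privacy.

## 3 Implications of $f$-DP for accurate sums

All limits are taken as $\delta\to0$, with the curve $\epsilon(\cdot)$ fixed. We let $n$ and $d$ depend on $\delta$ so that
$$\frac{\log n}{L}\to c\in[0,1],\qquad \frac dL\to\infty,\qquad \log d=o(L),\qquad n\ge d^3.\tag{3}$$
Put $Q(c)=1+\sqrt{c(2-c)}$ and $J(s)=\int_0^s dv/\epsilon(v)$. We treat two settings.

- **Setting I.** The hypothesis is $(\epsilon,\delta)$-DP under add/remove adjacency, and $c\in[0,1]$ is arbitrary. Put $\gamma^*=Q(c)/\epsilon^2$.
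- **Setting II.** The hypothesis is $(\epsilon(\cdot),\delta)$-DP under either add/remove or replace-one adjacency, and $c=0$. Put $\gamma^*=\sup_{s\in[0,1]}J(s)/\epsilon(s)$.

**Theorem 4** (Critical variance). *In either setting, fix $\gamma>0$ and let $\sigma^2=\gamma L$.*

*(i) If $\gamma<\gamma^*$, there is a random dataset $D$ with $|D|\le n$ such that*
$$\sup_M\ \Pr\big[\|M(D)-S(D)\|\le\sigma\sqrt d\,\big]\to0,$$
*where $M$ ranges over all mechanisms satisfying the hypothesis.*

*(ii) If $\gamma>\gamma^*$, then for small $\delta$ there is a mechanism $M$ that satisfies the hypothesis on datasets of all sizes and has, uniformly over $|D|\le n$,*
$$\mathrm{TV}\big(M(D),G_\sigma(D)\big)\le o(1)\frac{|D|}{n},\qquad \mathbb E\|M(D)-S(D)\|^2\le(1+o(1))\sigma^2d.$$
*The privacy and total variation claims need no assumption on $d$.*

The minimax error follows at once.

**Corollary 5** (Exact minimax error). *In either setting, with the infimum taken over mechanisms satisfying the hypothesis,*
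$$\inf_M\sup_{|D|\le n}\mathbb E\|M(D)-S(D)\|^2=(\gamma^*+o(1))\,d\log(1/\delta).$$

**Corollary 6** (Exact limit of auditing). *Consider either setting, with (3) weakened to $\log n/L\to c$, $d/L\to\infty$ and $n\ge L^4$. Let $\sigma^2=\gamma L$.*

- *If $\gamma<\gamma^*$, an $o(1)$-sound one-run audit with budget $n$ rejects $G_\sigma$ with probability $1-o(1)$.*
- *If $\gamma>\gamma^*$, every $\alpha$-sound audit with budget $n$ rejects $G_\sigma$ with probability at most $\alpha+o(1)$.*

*Proof.* For the first claim, place the records in the first $d'=\min\{d,\lfloor L^{4/3}\rfloor\}$ coordinates and discard the other output coordinates. Then (3) holds for $d'$. Apply Theorem 4(i) with some $\gamma'\in(\gamma,\gamma^*)$, and reject when the error is at most $\sqrt{\gamma'Ld'}$. The error of $G_\sigma$ is this small with probability $1-o(1)$.

For the second claim, couple the audit's interactions with $G_\sigma$ and with the mechanism of Theorem 4(ii). While the transcripts agree, a query $D$ separates them with probability at most $o(1)|D|/n$. The query sizes total at most $n$. ∎

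The true parameter of $G_\sigma$ at $\delta$ is $\epsilon_0=(1+o(1))\sqrt{2L}/\sigma$, and twice this under replacement (Balle and Wang, 2018). Hence the largest certifiable fraction of the true parameter is
$$\sqrt{Q(c)/2}=\frac{\sqrt c+\sqrt{2-c}}2$$
under add/remove adjacency. Under replacement with $c=0$, it is $1/\sqrt8$.

**Theorem 7** (Efficiency). *In Setting I, the mechanism of Theorem 4(ii) can be chosen so that it can be sampled to total variation error $\delta^3$ with $\mathrm{poly}(n,d,L)$ arithmetic operations and convex quadratic programs of polynomial size.*

### 3.1 Bounding the probability of an accurate answer

Fix $\zeta\in(0,1)$. Call a vector $w\ne0$ *aligned* with a block if $\langle w,g_t\rangle\ge\zeta\|w\|$ for each of that block's vectors $g_1,\dots,g_T$. The first lemma says that privacy makes alignment rare.

**Lemma 8.** *Run Algorithm 1 on an $f$-DP mechanism, and let $Z=M(D)-S(D)$. Put $p=e^{-(d-T)\zeta^2/2}$, and define*
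$$\pi_0=1,\qquad \pi_t=\bar f^{(j)}(p\,\pi_{t-1}).$$
*For each block $b$, the vector $Z+S_b$ is aligned with $b$ with probability at most $\bar f^{(k)}(\pi_T)$.*

*Proof.* Condition on the union $D_0$ of the other blocks. Let $D_t$ consist of $D_0$ and $j$ copies of each of $x_1,\dots,x_t$. Let $E_t$ be the set of outputs $\theta$ for which $w=\theta-S(D_0)$ is nonzero and satisfies $\langle w,g_i\rangle\ge\zeta\|w\|$ for all $i\le t$. Both $D_t$ and $E_t$ are determined by $g_1,\dots,g_t$.

Put $P_t=\Pr[M(D_t)\in E_t]$. Conditioning on $g_1,\dots,g_t$, then applying group privacy and Jensen's inequality, gives
$$P_t\le\bar f^{(j)}\big(\Pr[M(D_{t-1})\in E_t]\big).$$

Given $g_1,\dots,g_{t-1}$, the output $M(D_{t-1})$ is independent of $g_t$, and $g_t$ is uniform on the unit sphere of a subspace of dimension $d-t+1$. A uniform unit vector in $\mathbb R^l$ has inner product at least $\zeta$ with a fixed vector of norm at most one with probability at most $e^{-l\zeta^2/2}$ (Ball, 1997, Lemma 2.2). Therefore $\Pr[M(D_{t-1})\in E_t]\le pP_{t-1}$, and $P_t\le\pi_t$ by induction.

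Finally, $D$ is $k$ steps from $D_T$, so $\Pr[M(D)\in E_T]\le\bar f^{(k)}(\pi_T)$. This is the claim, because $M(D)-S(D_0)=Z+S_b$. ∎

The second lemma says that accuracy forces alignment, however the error depends on the data.

**Lemma 9.** *Assume (3). Fix $T$ and $K$, and suppose $j=\Theta(L)$ and $\sigma^2=\Theta(L)$. Let $r=\sigma\sqrt d$ and $\zeta=A/(r+A\sqrt T)$. There is a choice of $B$ with*
$$\log B\le\frac{m^2}{2\sigma^2}+o(L),\qquad\text{and } B=O(d\log d)\text{ if }m=0,$$
*for which the following holds with probability $1-o(1)$. For every $z$ with $\|z\|\le r$, there is a block $b$ such that $z+S_b$ is aligned with $b$.*

*Proof.* The numbers $a_t=(m/\sigma)\langle x_T,g_t\rangle$ are nonrandom and nonnegative, and $\|a\|\le m/\sigma=O(\sqrt L)$. By (2), $v_t:=\langle S_b,g_t\rangle=A-\sigma a_t$. Every canary has nonnegative coordinates in the basis $g_1,\dots,g_T$, so $v_t\ge j\langle x_t,g_t\rangle=A/(K+1)$. Also $\|S_b\|\le A\sqrt T$.

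For a fixed unit vector $u$, the vector $(\sqrt d\langle u,g_t\rangle)_{t\le T}$ has density
$$C_{d,T}\,(1-\|y\|^2/d)_+^{(d-T-2)/2},\qquad C_{d,T}\to(2\pi)^{-T/2}.$$
Let $q$ be the probability that it lies in the box $a+[1,2]^T$. On this box $\|y\|^2=O(L)=o(d)$. Hence $\log(1/q)\le m^2/(2\sigma^2)+o(L)$, and $q=\Omega(1)$ if $m=0$.

Take $B=\lceil d\log(9d)/q\rceil$, and take a $d^{-1/2}$-net of the unit sphere with at most $(3\sqrt d)^d$ points. With probability at least $1-(3\sqrt d)^de^{-Bq}=1-o(1)$, each net point falls in the box for some block. On this event, every unit vector $u$ has a block with $\langle u,g_t\rangle\ge a_t/\sqrt d$ for all $t$. For that block and $z=\lambda u$ with $0\le\lambda\le r$,
$$\frac{\langle z+S_b,g_t\rangle}{\|z+S_b\|}\ge\frac{\lambda a_t/\sqrt d+v_t}{\lambda+A\sqrt T}.$$
The right side is monotone in $\lambda$, so it suffices to check the endpoints. At $\lambda=r$ it equals $\zeta$. At $\lambda=0$ it is at least $1/((K+1)\sqrt T)$, which eventually exceeds $\zeta=O(\sqrt{L/d})$. ∎

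A union bound over the blocks now gives, for every $f$-DP mechanism,
$$\Pr[\|Z\|\le\sigma\sqrt d]\le B\,\bar f^{(k)}(\pi_T)+o(1).\tag{4}$$

**Choosing the drift.** Suppose that $\sigma^2=\gamma L$ and that $\bar f(x)\le e^\epsilon x+\delta^s$ for some constants $\epsilon>0$ and $s\le1$. Fix $\eta>0$ and $K$, and set
$$j=\lceil(1+\eta)\epsilon\sigma^2/K\rceil,\qquad T=\lceil K/(\eta\epsilon^2\gamma)\rceil.\tag{5}$$
For small $\delta$,
$$\log\frac1p=(1-o(1))\frac{j^2(2K+1)}{2\sigma^2}\ge\frac{j^2K}{\sigma^2}\ge(1+\eta)\epsilon j.$$
By (1), the recursion of Lemma 8 is then a contraction: $\pi_t\le e^{-\eta\epsilon j}\pi_{t-1}+je^{\epsilon j}\delta^s$. Since $e^{-\eta\epsilon jT}\le\delta$, we obtain
$$\pi_T\le(1+Tj)\,e^{\epsilon j}\delta^s.\tag{6}$$

### 3.2 A more private imitation of the Gaussian mechanism

To describe the mechanism, we divide records and outputs by $\sigma\ge1$. Records then have norm at most $\mu=1/\sigma$. The Gaussian mechanism has density $\varphi(\theta-S(D))$, where $\varphi$ is the standard normal density on $\mathbb R^d$.

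The parameters are a price $\kappa>0$ for ignoring a record and a bounded nondecreasing function $\chi:\mathbb R\to(0,\infty)$. The value $\chi(t)$ is the privacy loss we allow at correlation level $t$. Define
$$\psi(t)=\sigma^2\int_\kappa^{\max\{t,\kappa\}}(\chi(u)-u)_+\,du,\qquad h(t)=\frac{\sigma^2t^2}2+\psi(t).$$
Since $\sigma^2\mu^2=1$,
$$\psi(t+\mu^2)-\psi(t)\le\big(\chi(t+\mu^2)-t\big)_+.\tag{7}$$

For a dataset $C$, let $\Lambda_C(\theta)=\max_{x\in C}\langle\theta-S(C),x\rangle$, with $\Lambda_\emptyset=-\infty$. On input $D$, the mechanism samples $\theta$ with density proportional to
$$q_D(\theta)=\max_{C\subseteq D}\ e^{-\kappa(|D|-|C|)}\,\varphi(\theta-S(C))\,e^{-\psi(\Lambda_C(\theta))}.\tag{8}$$

We control this maximum by an envelope. With $z=\theta-S(D)$, put
$$\ell_D(\xi)=\sum_{x\in D}(-\langle\xi,x\rangle-\kappa)_+,\qquad w_D(\theta)=\varphi(z)\exp\Big(\min_\xi\big[\ell_D(\xi)+\tfrac12\|z-\xi\|^2\big]\Big).$$

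**Lemma 10.** *Let $\beta_D=|D|e^{-\kappa^2\sigma^2/2}$.*

*(a) For every $C\subseteq D$, we have $e^{-\kappa(|D|-|C|)}\varphi(\theta-S(C))\le w_D(\theta)$.*

*(b) The function $w_D$ is log-concave, and $\int w_D\le e^{\beta_D}$.*

*(c) We have $1-\beta_D\le\int q_D\le e^{\beta_D}$. The mechanism is within total variation $2\beta_D$ of the Gaussian mechanism.*

*Proof.* (a) Let $v=S(D)-S(C)$. For every $\xi$,
$$\log\frac{\varphi(z+v)}{\varphi(z)}=-\langle z,v\rangle-\tfrac12\|v\|^2\le-\langle\xi,v\rangle+\tfrac12\|z-\xi\|^2.$$
Moreover, $-\langle\xi,v\rangle-\kappa(|D|-|C|)\le\ell_D(\xi)$. Combine these and minimize over $\xi$.

(b) Up to an additive constant, $-\log w_D$ equals $\max_\xi[\langle\xi,z\rangle-\frac12\|\xi\|^2-\ell_D(\xi)]$, which is convex. For the integral we use the dual form of Talagrand's transportation inequality (Talagrand, 1996; Bobkov and Götze, 1999). It states that for Lipschitz $\ell$ and $Y\sim N(0,I_d)$,
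$$\mathbb E\exp\Big(\min_\xi\big[\ell(\xi)+\tfrac12\|Y-\xi\|^2\big]\Big)\le\exp\big(\mathbb E\,\ell(Y)\big).$$
Each record contributes at most $\mu e^{-\kappa^2\sigma^2/2}/\sqrt{2\pi}$ to $\mathbb E\,\ell_D(Y)$, so this expectation is at most $\beta_D$.

(c) By (a), $q_D\le w_D$. Taking $C=D$ shows that $q_D(\theta)\ge\varphi(z)$ on the set $\{\Lambda_D\le\kappa\}$, which has Gaussian measure at least $1-\beta_D$. This gives both bounds on $\int q_D$. It also shows that the two normalized densities share mass at least $(1-\beta_D)e^{-\beta_D}\ge1-2\beta_D$. ∎

**Lemma 11.** *Let $D'$ be $D$ with a record $y$ added. Let $\tau\ge\kappa$ and $\lambda=\max\{\tau,\chi(\tau+\mu^2)\}+\mu^2/2$. Then $q_D\le e^\kappa q_{D'}$ everywhere, and the set $\Omega=\{q_{D'}>e^\lambda q_D\}$ satisfies*
$$\int_\Omega q_{D'}\le|D'|\,e^{\beta_{D'}-h(\tau)}.$$
*If $\chi\equiv\tau$, the factor $|D'|$ can be omitted.*

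*Proof.* Every subset of $D$ is available in (8) for $D'$ at an extra price $\kappa$. This proves the first claim.

Fix $\theta\in\Omega$, and let $C'$ attain the maximum in $q_{D'}(\theta)$. If $C'\subseteq D$, then $q_{D'}(\theta)\le q_D(\theta)$, contrary to $\theta\in\Omega$. So $C'$ is obtained by adding $y$ to some $C\subseteq D$. Put
$$z=\theta-S(C'),\qquad t=\Lambda_{C'}(\theta),\qquad u=\langle z,y\rangle\le t.$$
Since $\theta-S(C)=z+y$, we have $\Lambda_C(\theta)\le t+\mu^2$. Using $C$ in the maximum for $q_D$ and applying (7),
$$\log\frac{q_{D'}(\theta)}{q_D(\theta)}\le u+\frac{\mu^2}2+\big(\chi(t+\mu^2)-t\big)_+.$$

If $t\le\tau$, the right side is at most $\lambda$. Hence $t>\tau$, and some $x\in D'$ has $\langle z,x\rangle>\tau$. When $\chi\equiv\tau$, the last term vanishes for $t>\tau$. In that case $u>\tau$, and we may take $x=y$.

Expanding the square gives $\varphi(z)\le e^{-\sigma^2\tau^2/2}\varphi(z-\tau\sigma^2x)$. Together with $\psi(t)\ge\psi(\tau)$ and Lemma 10(a), this yields
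$$q_{D'}(\theta)\le e^{-h(\tau)}\,w_{D'}(\theta-\tau\sigma^2x).$$
Sum over the possible records $x$, integrate, and apply Lemma 10(b). ∎

**The resulting guarantee.** Restrict to datasets of size at most $N$, and suppose $\beta:=Ne^{-\kappa^2\sigma^2/2}\le1/2$. Then $e^\beta/(1-\beta)\le e^{3\beta}$. By Lemmas 10 and 11, for every $\tau\ge\kappa$ the normalized mechanism is
$$\big(\lambda+3\beta,\ Ne^{3\beta-h(\tau)}\big)\text{-DP}.\tag{9}$$
The factor $N$ can be omitted if $\chi\equiv\tau$. A replacement is a removal followed by an addition, so under replace-one adjacency (9) holds with $\lambda+\kappa$ in place of $\lambda$.

**Datasets of all sizes.** Let $Y$ have density proportional to $e^{-|y|/L}$ on $[-R,R]$, where
$$R=L\log\Big(1+\frac{e^{1/L}-1}{2\delta^2}\Big)=O(L^2).$$
Releasing $|D|+Y$ is $(1/L,\delta^2)$-DP (Geng et al., 2020). Run the mechanism if $|D|+Y\le n+R$, and output $0$ otherwise. The test always passes when $|D|\le n$ and always fails when $|D|>n+2R$. Take $N=n+2R+1$. By composition, (9) extends to all datasets at an additional cost of $(1/L,\delta^2)$. Note that $\log N=(c+o(1))L$.

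### 3.3 Proof in Setting I

Both halves of the theorem reduce to the same function,
$$F(x,c)=x-\sqrt{2cx}+c=\tfrac12\Big(x+\big(\sqrt x-\sqrt{2c}\big)^2\Big).$$
It is strictly increasing in $x$ for $x\ge2c$. Since $\sqrt{2Q(c)}=\sqrt c+\sqrt{2-c}$, we have $F(Q(c),c)=1$. Also $Q(c)>2c$ when $c<1$.

*Proof of Theorem 4(i).* If $c=0$, put $c'=0$. Otherwise choose $c'\in(0,c)$ with $\epsilon^2\gamma<Q(c')$. Increasing $\gamma$ only enlarges the event we must bound, so we may assume $2c'<\epsilon^2\gamma<Q(c')$. Then $F(\epsilon^2\gamma,c')<1$.

Use Algorithm 1 with $j$ and $T$ from (5), with $B$ from Lemma 9, and with
$$m=\lfloor L\sqrt{2c'\gamma}\rfloor\le\epsilon\sigma^2\le jK.$$
Then $\log B\le(c'+o(1))L$. The dataset has $O(BL)$ records. For $c>0$ this is eventually at most $n$, because $c'<c$. For $c=0$ it is $O(Ld\log d)=o(d^3)$, which is again at most $n$.

By (1) and (6) with $s=1$,
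$$\frac1L\log\big(B\bar f^{(k)}(\pi_T)\big)\le c'-1+(1+\eta)\Big(1+\frac1K\Big)\epsilon^2\gamma-\epsilon\sqrt{2c'\gamma}+o(1).$$
As $\eta\to0$ and $K\to\infty$, the constant on the right tends to $F(\epsilon^2\gamma,c')-1<0$. Fix $\eta$ and $K$ that make it negative. Then (4) proves the claim. ∎

*Proof of Theorem 4(ii).* If $c=1$, then $\gamma>2/\epsilon^2$ and we use $G_\sigma$ itself. Its privacy loss exceeds $\epsilon$ with probability at most $\delta^{\epsilon^2\gamma/2-o(1)}\le\delta$.

Suppose $c<1$. Choose $\epsilon'\in(0,\epsilon)$ and $c'\in(c,1)$ with $\epsilon'^2\gamma>Q(c')$. Set
$$\kappa=\sqrt{2c'/\gamma}<\epsilon',\qquad \chi\equiv\tau=\epsilon'.$$
Then $\beta=N\delta^{c'}\to0$, and
$$h(\epsilon')=\frac{\sigma^2}2\big(\epsilon'^2+(\epsilon'-\kappa)^2\big)=L\,F(\epsilon'^2\gamma,c').$$
Here $F(\epsilon'^2\gamma,c')>1$. By (9) without the factor $N$, the mechanism with its size test is $(\epsilon'+o(1),o(\delta))$-DP. By Lemma 10(c), its distance from $G_\sigma(D)$ is at most $2\beta|D|/n$ when $|D|\le n$. The second moment bound is Lemma 12 in the appendix. ∎

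## 4 Comparison with earlier audits

**Independent canaries.** In the idealized Gaussian game of Steinke et al. (2023) and Mahloujifar et al. (2024), the auditor observes $u_i+N(0,\sigma^2)$ for at most $n$ independent bits $u_i$. Soundness is proved for every mechanism that is private with respect to these bits.

Let $R_0=\sqrt{2\log n}$, and clamp each observation to $[-\sigma R_0,1+\sigma R_0]$. This changes the output with probability $o(1)$. For $\sigma\ge1$, the clamped mechanism is pure DP with parameter at most $(R_0+2)/\sigma$. In the interior this follows from the density ratio. At the endpoints it follows because the normal hazard rate at $x\ge0$ is at most $x+1$. So no such analysis of this game can certify more than $(\sqrt c+o(1))\epsilon_0$ at the given $\delta$.

| $c=\log n/\log(1/\delta)$ | 0 | 1/4 | 1/2 | 3/4 | 1 |
|---|---|---|---|---|---|
| Fraction of $\epsilon_0$, membership game (at most) | 0 | 0.500 | 0.707 | 0.866 | 1 |
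| Fraction of $\epsilon_0$, Algorithm 1 (optimal) | 0.707 | 0.911 | 0.966 | 0.992 | 1 |
| Optimal variance / Gaussian variance | 0.500 | 0.831 | 0.933 | 0.984 | 1 |

**Curves versus points.** Setting II measures the benefit of testing a curve. Take $c=0$ and add/remove adjacency, and consider the hypothesis that a mechanism is $(i\epsilon,\delta_0^{\,i^2})$-DP for $i=1,\dots,I$. To leading order these points lie on one Gaussian curve, so the Gaussian mechanism needs variance $2\log(1/\delta_0)/\epsilon^2$ for every fixed $I$. Theorem 4 with $\delta=\delta_0^{I^2}$ gives the critical variance
$$\Big(2-\frac1I\sum_{i=1}^I\frac1i\Big)\frac{\log(1/\delta_0)}{\epsilon^2}.$$
The gap therefore closes as the hypothesis includes more of the Gaussian curve, although it remains for each single point.

This matters when a fitted Gaussian curve is reported as an $\epsilon$ at one $\delta$. Modi et al. (2026) caution that this conversion is heuristic for non-Gaussian curves. Theorem 4(ii) shows that the auditor cannot check the Gaussian assumption. For $c=0$, any estimator that is consistent for $G_\sigma$ overstates the $\epsilon$ of our mechanism by a factor of at least $\sqrt2-\eta$, where $\eta>0$ can be made arbitrarily small.

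## 5 Conclusions and limitations

The limit of black-box auditing and the optimal accuracy of a private sum are given by the same critical variance. One run reaches this limit. The gap that remains reflects the existence of a better algorithm than the Gaussian mechanism.

Our sharp constants are asymptotic in $\delta$. Although (9) is nonasymptotic, lower-order terms can erase its advantage at customary parameters, and we report no experiments. The audit must control the input vectors. The results concern a single release of a sum, and they do not cover subsampling or adaptive composition. For $c>0$, the constants for general curves and for replacement remain open. We also do not know whether the replace-one constant can be attained in polynomial time.

## References

- Agrawal, Wei, Singh, Magdon-Ismail and Zikas (2026). Let's ask Gauss: Improved one-run privacy auditing. arXiv:2606.12733.
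- Andrew, Kairouz, Oh, Oprea, McMahan and Suriyakumar (2023). One-shot empirical privacy estimation for federated learning. arXiv:2302.03098.
- Ball (1997). An elementary introduction to modern convex geometry. *Flavors of Geometry*.
- Balle and Wang (2018). Improving the Gaussian mechanism for differential privacy. arXiv:1805.06530.
- Bobkov and Götze (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163.
- Borell (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12.
- Borgs, Chayes, Smith and Zadik (2018). Private algorithms can always be extended. arXiv preprint.
- Bun, Ullman and Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Dong, Roth and Su (2019). Gaussian differential privacy. arXiv:1905.02383.
- Dong, Su and Zhang (2021). A central limit theorem for differentially private query answering. arXiv:2103.08721.
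- Geng, Ding, Guo and Kumar (2020). Tight analysis of privacy and utility tradeoff in approximate differential privacy. *AISTATS*.
- Ghazi, Kamath, Kumar, Manurangsi, Meka and Zhang (2023). User-level differential privacy with few examples per user. *NeurIPS*.
- Gilbert and McMillan (2018). Property testing for differential privacy. *Allerton*.
- Jagielski, Ullman and Oprea (2020). Auditing differentially private machine learning: How private is private SGD? *NeurIPS*.
- Keinan, Shenfeld and Ligett (2025). How well can differential privacy be audited in one run? arXiv:2503.07199.
- Lovász and Vempala (2006). Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. *FOCS*.
- Mahloujifar, Melis and Chaudhuri (2024). Auditing $f$-differential privacy in one run. arXiv:2410.22235.
- Modi, Balaji, Zhu, Kamath and Tian (2026). Revisiting the provable-auditable privacy gap of DP-SGD. arXiv:2608.28934.
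- Nasr, Hayes, Steinke, Balle, Tramèr, Jagielski, Carlini and Terzis (2023). Tight auditing of differentially private machine learning. arXiv:2302.07956.
- Pillutla, Andrew, Kairouz, McMahan, Oprea and Oh (2023). Unleashing the power of randomization in auditing differentially private ML. arXiv:2305.18447.
- Steinke, Nasr and Jagielski (2023). Privacy auditing with one (1) training run. arXiv:2305.08846.
- Steinke and Ullman (2015). Between pure and approximate differential privacy. arXiv:1501.06095.
- Talagrand (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- Wei, Bienstock and Polychroniadou (2026). Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681.
- Xiang, Wang, Xiao, Tian and Wang (2025). Tight privacy audit in one run. arXiv:2509.08704.

## Appendix A: Proofs

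### A.1 The second moment

We use the rescaled units of Section 3.2.

**Lemma 12.** *Suppose that $d\to\infty$, $\beta_D\to0$, $0\le q\le w_D$ and $\int q\ge1-\beta_D$. Under the density proportional to $q$, we have $\mathbb E\|\theta-S(D)\|^2\le(1+o(1))d$.*

*Proof.* Let $\nu$ be the log-concave law of $z=\theta-S(D)$ under the normalized $w_D$. Fix $\eta>0$, and let $r=(1+\eta)\sqrt d$. Since $w_D\ge\varphi(z)$ and $\int w_D\le e^{\beta_D}$, we have $a:=\nu(\|z\|\le r)\to1$.

Borell's lemma (Borell, 1974) states that for a log-concave $\nu$ with $a>1/2$,
$$\nu(\|z\|>tr)\le a\Big(\frac{1-a}a\Big)^{(t+1)/2}\qquad\text{for all }t\ge1.$$
Integrating this tail gives $\mathbb E_\nu\|z\|^2\le(1+o(1))r^2$. The normalized $q$ is at most $1+o(1)$ times the normalized $w_D$, and $\eta$ was arbitrary. ∎

### A.2 Theorem 4 in Setting II

*Proof of (i).* Padding with zero vectors to size $n$ turns a replace-one private mechanism into an add/remove private mechanism on datasets of size at most $n$. Padding leaves sums unchanged, and Lemma 8 uses only datasets of that size. So it suffices to treat add/remove adjacency.

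Choose $s\in(0,1]$ with $\gamma\epsilon(s)<J(s)$, and write $\epsilon_1=\epsilon(s)$. Use Algorithm 1 with $m=0$, with $B$ from Lemma 9, and with $j$ and $T$ given by (5) for $\epsilon_1$. Then $B=\delta^{-o(1)}$, the dataset has $o(d^3)$ records, and
$$k=(1+\eta)\epsilon_1\gamma L+O(1).$$
By (6),
$$\pi_T\le\delta^{s'-o(1)},\qquad s'=s-(1+\eta)\epsilon_1^2\gamma/K.$$
Since $J$ is continuous, we can fix $\eta$ small and $K$ large so that $s'>0$ and $(1+\eta)\epsilon_1\gamma<J(s')$.

The monotone function $1/\epsilon(\cdot)$ is Riemann integrable. Hence there are fixed numbers $s'=v_0>v_1>\dots>v_I>0$ with
$$\sum_{i<I}\frac{v_i-v_{i+1}}{\epsilon(v_i)}>(1+\eta)\epsilon_1\gamma.$$
Put $k_i=\lfloor(v_i-v_{i+1})L/\epsilon(v_i)\rfloor$. Applying (1) with the pair $(\epsilon(v_i),\delta^{v_i})$ shows that
$$x\le\delta^{v_i-o(1)}\quad\Longrightarrow\quad\bar f^{(k_i)}(x)\le\delta^{v_{i+1}-o(1)}.$$
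For small $\delta$ we have $k\le\sum_ik_i$. Since $\bar f(x)\ge x$, it follows that $\bar f^{(k)}(\pi_T)\le\delta^{v_I-o(1)}$. The right side of (4) therefore tends to zero. ∎

*Proof of (ii).* Choose $\omega\in(0,1)$ with $\gamma\omega^2\ge\gamma^*$. The function $J$ is continuous and strictly increasing, so we may define
$$b=\frac{\gamma^*}\omega,\qquad\kappa=\frac{(1-\omega)\epsilon(0)}4,\qquad\chi(u)=\omega\,\epsilon\Big(J^{-1}\big(\min\{J(1),\,b(u-2\kappa)_+\}\big)\Big).$$
Since $\log N=o(L)$, we have $\beta=N\delta^{\kappa^2\gamma/2}\to0$. Lemmas 10 and 12 give the total variation and second moment bounds.

For privacy, fix $s\in[0,1]$ and take $\tau=2\kappa+J(s)/b-\mu^2$. This is at least $\kappa$ for small $\delta$. We have $\chi(\tau+\mu^2)=\omega\epsilon(s)$. Also $\tau\le2\kappa+\omega\epsilon(s)$, because $J(s)\le\gamma^*\epsilon(s)$. Therefore
$$\lambda+\kappa\le\omega\epsilon(s)+3\kappa+\mu^2/2\le\epsilon(s)-\kappa+o(1).$$

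Next, $u+(\chi(u)-u)_+\ge\chi(u)$ implies $h(\tau)\ge\sigma^2\int_\kappa^\tau\chi$. The integral of $\chi$ over $[\kappa,2\kappa]$ is $\kappa\omega\epsilon(0)$. The substitution $u=2\kappa+J(v)/b$ shows that its integral over $[2\kappa,\tau+\mu^2]$ is $\omega s/b$. Its integral over $[\tau,\tau+\mu^2]$ is at most $\mu^2\epsilon(1)$. Thus
$$h(\tau)\ge\sigma^2\Big(\kappa\omega\epsilon(0)+\frac{\omega s}b\Big)-\epsilon(1)\ge\big(s+\gamma\kappa\omega\epsilon(0)\big)L-\epsilon(1).$$

These estimates are uniform in $s$. By (9), under either adjacency, the mechanism with its size test is
$$\Big(\epsilon(s)-\kappa+o(1),\ \ \delta^{\,s+\gamma\kappa\omega\epsilon(0)-o(1)}+\delta^2\Big)\text{-DP}.$$
For small $\delta$, this implies $(\epsilon(s),\delta^s)$-DP for all $s\in[0,1]$ simultaneously. ∎

### A.3 Theorem 7

For $c=1$ we use $G_\sigma$. For $c<1$, keep the rescaled units of Section 3.2 and the parameters $\kappa<\epsilon'$ and $\chi\equiv\epsilon'$ of Section 3.3. We replace the maximum over subsets in (8) by a convex program. Define
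$$P_D(\theta)=-\log\big((2\pi)^{d/2}w_D(\theta)\big)=\max_\xi\Big[\langle\xi,\theta\rangle-\tfrac12\|\xi\|^2-\sum_{x\in D}\max\{\langle\xi,x\rangle,-\kappa\}\Big].$$
This is the conjugate of a $1$-strongly convex function. Its maximizer $\xi_D(\theta)$ therefore equals $\nabla P_D(\theta)$ and is $1$-Lipschitz in $\theta$. The new mechanism has density proportional to
$$\hat q_D=w_D\,e^{-\Psi_D},\qquad\Psi_D(\theta)=\min_{t\ge\kappa}\Big[\psi(t)+\sum_{x\in D}\big(\langle\xi_D(\theta),x\rangle-t\big)_+\Big].$$

*Accuracy.* Let $z=\theta-S(D)$. If $|\langle z,x\rangle|\le\kappa$ for all $x\in D$, then $\xi_D=z$, $\Psi_D=0$ and $\hat q_D=\varphi(z)$. This event has Gaussian probability at least $1-\beta_D$. Since $\hat q_D\le w_D$, Lemmas 10(c) and 12 apply to $\hat q_D$.

*Privacy.* Let $D'$ be $D$ with $y$ added. Fix $\theta$, and write $\xi=\xi_D(\theta)$, $\xi'=\xi_{D'}(\theta)$ and $u=\langle\xi',y\rangle$. The two objectives are $1$-strongly concave and differ by a $\mu$-Lipschitz function, so $\|\xi-\xi'\|\le\mu$. Evaluating each objective at the other's maximizer gives
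$$\max\{u,-\kappa\}\le P_D-P_{D'}\le\max\{u+\mu^2,-\kappa\}.\tag{10}$$
Passing between $\xi$ and $\xi'$ changes each record's inner product by at most $\mu^2$. Raising the threshold from $t$ to $t+\mu^2$ absorbs all these changes, and by (7) it costs at most $(\epsilon'-t)_+$.

First let $t$ attain $\Psi_D$, and use $t+\mu^2$ in $\Psi_{D'}$. With (10), this gives
$$\log\frac{\hat q_D}{\hat q_{D'}}\le(\epsilon'-t)_++(u-t)_+-\max\{u,-\kappa\}\le(\epsilon'-\kappa)+\kappa=\epsilon'.$$

Next let $t$ attain $\Psi_{D'}$, and use $t+\mu^2$ in $\Psi_D$. This gives
$$\log\frac{\hat q_{D'}}{\hat q_D}\le(\epsilon'-t)_+-(u-t)_++\max\{u+\mu^2,-\kappa\}\le(\epsilon'-t)_++\min\{u_+,t\}+\mu^2.$$
The right side can exceed $\epsilon'+\mu^2$ only if $t>\epsilon'$ and $u>\epsilon'$. At such a point $\Psi_{D'}\ge\psi(\epsilon')$. Since $\nabla P_{D'}$ is $1$-Lipschitz, we also have
$$P_{D'}(\theta-\epsilon'\sigma^2y)\le P_{D'}(\theta)-\epsilon'\sigma^2u+\tfrac12\epsilon'^2\sigma^2\le P_{D'}(\theta)-\tfrac12\epsilon'^2\sigma^2.$$
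Hence $\hat q_{D'}(\theta)\le e^{-h(\epsilon')}w_{D'}(\theta-\epsilon'\sigma^2y)$ at these points, and their total $\hat q_{D'}$-mass is at most $e^{\beta_{D'}-h(\epsilon')}$. This proves (9) for add/remove adjacency, with $\lambda=\epsilon'+\mu^2$ and without the factor $N$. The proof of Theorem 4(ii) in Section 3.3 now applies unchanged.

*Sampling.* Draw $\theta$ from the normalized $w_D$, and accept it with probability $e^{-\Psi_D(\theta)}$. Each trial succeeds with probability at least $(1-\beta)e^{-\beta}\ge1/4$, so $O(L)$ trials fail with probability at most $\delta^3/2$.

Computing $P_D$ and $\xi_D$ is a convex quadratic program. The function $\psi$ is concave and nondecreasing on $[\kappa,\infty)$, and the sum in $\Psi_D$ is piecewise linear in $t$. So the minimum in $\Psi_D$ is attained at $\kappa$ or at one of the values $\langle\xi_D,x\rangle$ above $\kappa$.

To draw from $w_D$ we use the sampler of Lovász and Vempala (2006). It takes an evaluation oracle and a mode of a log-concave density whose second moment is at most $R_1^2$ and whose level set of probability $1/8$ contains a ball of radius $r_1$. It attains total variation error $\eta$ in time polynomial in $d$, $R_1/r_1$ and $\log(1/\eta)$.

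Here $0\le P_D\le\frac12\|z\|^2$, so $S(D)$ is a mode. Lemma 12 gives $R_1^2=O(d)$. Moreover, $P_D=\frac12\|z\|^2$ on a set of probability $1-o(1)$, so $\{P_D\le\frac12\}$ has probability $o(1)$. The level set of probability $1/8$ contains this set, and hence contains a unit ball. Taking $\eta=\delta^4$ in each trial completes the proof. ∎
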